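# How many eigenvalues of a random matrix are independent? Truncated spectra of the circular β-ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pick at random $p$ of the $N$ eigenvalues of the circular $\beta$-ensemble, with $\beta>0$ fixed. We determine when this sample can be distinguished from $p$ independent uniform points. The total variation distance tends to 0 for $p\ll p_c$ and to 1 for $p\gg p_c$, where $p_c=\sqrt N$ for $\beta<8$, $p_c=\sqrt{N/\ln N}$ for $\beta=8$, and $p_c=N^{4/\beta}$ for $\beta>8$. For $\beta>8$ we also find the crossover function at $p\asymp p_c$. For $\beta>4$, a sample of at least $N^{4/\beta}(\ln N)^4$ eigenvalues determines the number of missing ones up to an error bounded in probability. Thus, for $\beta\ge8$, only logarithmic factors separate samples that look like pure noise from samples that fix $N$ to within a few units.

## 1 Introduction

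Randomly incomplete spectra arise whenever some levels of a chaotic system escape detection. Bohigas and Pato [2] modelled them by deleting each eigenvalue independently. Grabsch, Majumdar and Texier [1] fixed instead the number $p$ of retained eigenvalues, and studied truncated linear statistics $\sum_{i\le p}f(\lambda_i)$ in the Laguerre ensemble. For fixed $p/N<1$ they found typical fluctuations of entropic origin, as large as those of independent variables and with no trace of $\beta$ at leading order. The passage from random matrix to Poisson fluctuations was proved for mesoscopic linear statistics at $\beta=2$ in [3, 4].

These works consider one statistic at a time. Here we consider the whole sample and ask how large $p$ must be before *any* test can tell that the eigenvalues interact. We work with the circular ensemble

$$
P_N(x_1,\dots,x_N)\propto\prod_{i<j}|e^{\mathrm ix_i}-e^{\mathrm ix_j}|^\beta,\qquad x_i\in\mathbb T=\mathbb R/2\pi\mathbb Z .
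$$

For $\beta=1,2,4$ it describes the scattering eigenphases of a chaotic quantum dot, and for general $\beta$ the Calogero–Sutherland ground state [5]. Let $P_{N,p}$ be the law of $p$ levels $y_1,\dots,y_p$ drawn without replacement, let $U_p$ be the uniform law on $\mathbb T^p$, and set

$$
d(N,p)=\sup_E|P_{N,p}(E)-U_p(E)| .
$$

This distance is nondecreasing in $p$.

The largest $p$ for which $d\to0$ is known as the size of chaos. For weakly coupled mean-field gases it is $o(N)$ [6, 7], and the analogous problem for matrix entries is solved in [8]. For log-gases, much is known about finitely many points. Haldane [9] predicted a term $r^{-4/\beta}\cos 2\pi r$ in the pair correlation. Decay estimates, multiplicative chaos limits and Fisher–Hartwig asymptotics for general $\beta$ are obtained in [10], [11] and [12] respectively. We know of no earlier determination of the size of chaos for general $\beta$.

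A second question, raised by Dyson and discussed in [13], is what the observed levels say about the missing ones. In practice the missing fraction is fitted from spectral statistics [2, 14]. A related reconstruction problem for the planar free field is treated in [15].

### 1.1 Main results

Define

$$
\boxed{\;p_c=\begin{cases}\sqrt N&\text{for }\beta<8,\\ \sqrt{N/\ln N}&\text{for }\beta=8,\\ N^{4/\beta}&\text{for }\beta>8.\end{cases}}
$$

**Theorem 1.** *Fix $\beta>0$.*

- *Phase I: $d(N,p)\le C_\beta\,(p/p_c)^{1/3}$ for all $N\ge3$ and $1\le p\le N$.*
- *Phase II: $d(N,p)\to1$ if $N\to\infty$ and $p/p_c\to\infty$.*

The same threshold holds for the thinned ensemble of [2], in which each level is kept with probability $\kappa$. Its distance to the Poisson process of the same intensity tends to 0 if $\kappa N\ll p_c$, and to 1 if $\kappa N\gg p_c$. For the first claim, condition on the number of points, whose binomial and Poisson laws are within distance $\kappa$. For the second, pass to a subsample of size $\lfloor\kappa N/2\rfloor$.

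Inside Phase II lies a region where the sample reveals $N$ itself. Introduce the truncated linear statistics $\tau_k=p^{-1}\sum_{b\le p}e^{-\mathrm iky_b}$. Let $k_0$ be the least $k\ge2$ with $|\tau_k|\ge k^{-2/\beta}/\ln k$, which exists by almost periodicity. Let $\hat N$ maximise $|\tau_k|$ over $1\le k\le3k_0$. This estimator uses only the sample and $\beta$.

**Theorem 2 (Phase III).** *Fix $\beta>4$. If $N^{4/\beta}(\ln N)^4\le p\le N$, then*

$$
\lim_{J\to\infty}\limsup_{N\to\infty}\mathbb P\big(|\hat N-N|>J\big)=0 .
$$

This includes every fixed fraction $p/N>0$. For $\beta\ge8$ the exponent $4/\beta$ is optimal: if $p\ll p_c$, Theorem 1 shows that $N$ cannot be distinguished from any larger size.

**Theorem 3 (crossover).** *Fix $\beta>8$ and let $p/N^{4/\beta}\to s\in(0,\infty)$. Then $d(N,p)$ converges to the total variation distance between the laws of*

$$
(\xi_n)_{n\in\mathbb Z}\qquad\text{and}\qquad\big(\xi_n+\sqrt s\,e^{-\mathrm i\eta}\,\Xi_n\big)_{n\in\mathbb Z},
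$$

*and this limit lies in $(0,1)$. Here the $\xi_n$ are independent standard complex Gaussians, $\eta$ is uniform, $\Xi$ is the martingale limit (6.1), and $\xi,\eta,\Xi$ are independent.*

The value $\beta=8$ has a simple heuristic meaning: it is where Haldane's term stops being square integrable. Below it, the first visible effect is the repulsion of close pairs. Above it, one first sees the remnant of crystalline order, a Bragg peak at frequency $N$.

### 1.2 Plan

Section 2 proves a concentration estimate for linear statistics at all frequencies. Sections 3, 4 and 5 treat the three phases, and Section 6 the crossover. The appendix contains three local estimates.

## 2 Formalism: Prüfer phases and linear statistics

### 2.1 Notation

Constants $C,c>0$ depend only on $\beta$, and $N$ is large. For functions on $\mathbb T$ put $z=e^{\mathrm i\theta}$, $\langle f\rangle=\int f\,d\theta/2\pi$, $\hat f(k)=\langle fz^{-k}\rangle$ and

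$$
\|f\|^2=\langle|f|^2\rangle,\qquad\|f\|_{(a)}^2=\sum_k(1+|k|/N)^{2a}|\hat f(k)|^2 .
$$

Divide $\mathbb T$ into $2N$ equal cells $\mathcal C$ and put $f_{\mathcal C}=\sup_{\mathcal C}|f|$. Sobolev's inequality on each cell gives

$$
\sum_{\mathcal C}f_{\mathcal C}^2\le CN\|f\|_{(1)}^2 .\tag{2.1}
$$

For a random variable, $\|Z\|_*=\sup_{r\ge1}\|Z\|_r/r$ is the sub-exponential norm. We write $Z=O_*(a)$ for $\|Z\|_*\le Ca$. We use two standard facts, both consequences of Laplace transform bounds [16, Ch. 2].

- If $\|Z\|_*\le c$, then $\mathbb Ee^{|Z|}\le1+C\|Z\|_*$. Conversely, $\mathbb Ee^{\pm Z/a}\le2$ implies $Z=O_*(a)$ for real $Z$.
- A sum of martingale differences whose conditional norms are bounded by constants $a_j$ is $O_*\big((\sum a_j^2)^{1/2}\big)$.

### 2.2 The matrix model

Let $\alpha_1,\alpha_2,\dots$ be independent rotation-invariant points of the unit disc with $\mathbb P(|\alpha_j|^2>t)=(1-t)^{\beta j/2}$. Let $\eta$ be independent and uniform on $\mathbb T$. Define

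$$
B_1=z,\qquad B_{j+1}=z\,\frac{B_j-\bar\alpha_j}{1-\alpha_jB_j},\qquad\mathcal F_j=\sigma(\alpha_1,\dots,\alpha_{j-1}).
$$

On the circle $B_j=e^{\mathrm i\psi_j}$, where $\psi_j$ increases by $2\pi j$ in one turn.

We use the Killip–Nenciu theorem [17, 18] in the following form. *The solutions $x_i$ of $B_N=e^{\mathrm i\eta}$ have law $P_N$. The weights $w_i=1/\psi_N'(x_i)$ are independent of the positions and have the Dirichlet$(\beta/2,\dots,\beta/2)$ law.* Indeed, $\sum w_i\delta_{x_i}$ has Schur function $e^{-\mathrm i\eta}B_N/z$. Its Verblunsky coefficients are therefore $-e^{-\mathrm i\eta}\bar\alpha_{N-1},\dots,-e^{-\mathrm i\eta}\bar\alpha_1,e^{-\mathrm i\eta}$, which have the law prescribed in [17].

Write $n(J)$ for the number of levels in an arc $J$. The following lemma is proved in the appendix.

**Lemma 1.** *For $m\ge1$, $\mathbb P(n(J)\ge m)\le(N|J|/2\pi)^m$. In particular $n(\mathcal C)=O_*(1)$. If $N|J|\le\pi$, then $\mathbb E\,n(J)(n(J)-1)\le C(N|J|)^{2+\varepsilon}$, where $\varepsilon=\min(1,\beta/4)$.*

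Set $A_j=z^{-j}B_j$, so that $|A_j|=1$ on $\mathbb T$. Since $B_K$ is a Blaschke product of degree $K$ vanishing at 0, we have $\hat B_K(k)=0$ for $k\le0$ and $\sum_kk|\hat B_K(k)|^2=K$. Hence

$$
\sum_{|n|\le K}|\hat A_K(n)|^2\ge\tfrac12,\qquad|\hat A_K(n)|^2\le K/|n|\quad\text{for }|n|\ge K.\tag{2.2}
$$

The recursion reads $A_{j+1}=A_j\omega_j$ with $\omega_j=(1-\bar\alpha_j\bar B_j)/(1-\alpha_jB_j)$. Put $\nu=\beta j/2$. Expanding in powers of $\alpha_j$ and using the Chu–Vandermonde identity gives, for $q\ge1$,

$$
\lambda_q(j):=\mathbb E[\omega_j^{\pm q}\mid\mathcal F_j]=\prod_{i=1}^q\frac{\nu+1-i}{\nu+i}.
$$

Thus $|\lambda_q|\le1$ is nonincreasing in $q$. Since $|\arg\omega_j|\le\pi|\alpha_j|$, we also have $0\le1-\lambda_q(j)\le Cq^2/j$.

Put $\Lambda_q(K)=\prod_{j=K}^{N-1}\lambda_{|q|}(j)$. Then $M^q_K=\Lambda_q(K)A_K^q$ is the martingale $\mathbb E[A_N^q\mid\mathcal F_K]$. For fixed $q$ we have $\lambda_q(j)=1-2q^2/(\beta j)+O(j^{-2})$, so for each fixed $q_1$,

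$$
\Lambda_1(K)\asymp(K/N)^{2/\beta},\qquad|\Lambda_q(K)|\le C_{q_1}(K/N)^{2q_1^2/\beta}\quad\text{for }|q|\ge q_1.\tag{2.3}
$$

### 2.3 Fluctuations at one scale

**Lemma 2.** *Let $K<K'\le\min(2K,N)$, let $q\ne0$, and let $h$ be $\mathcal F_K$-measurable. Conditionally on $\mathcal F_K$,*

$$
\langle h(M^q_{K'}-M_K^q)\rangle=O_*\big(q^2|\Lambda_q(K')|\,\|h\|/\sqrt K\big).
$$

*Proof.* Take $q>0$ and $\|h\|=1$. The left side is $\Lambda_q(K')$ times

$$
\sum_{j=K}^{K'-1}b_j\langle hA_j^q(\omega_j^q-\lambda_q(j))\rangle,
$$

with deterministic $|b_j|\le1$. By Taylor's formula,

$$
\omega_j^q-\lambda_q(j)=q(\alpha_jB_j-\bar\alpha_j\bar B_j)+\varepsilon_j,\qquad\mathbb E[\varepsilon_j\mid\mathcal F_j]=0,\qquad|\varepsilon_j|\le Cq^2(|\alpha_j|^2+1/j).
$$

The $\varepsilon_j$ contribute at most $K$ martingale differences of size $O_*(q^2/K)$, hence $O_*(q^2/\sqrt K)$ in total.

The terms $\alpha_jB_j$ contribute $qZ$, where $Z=\sum_jb_j\alpha_j\hat f_j(-j)$ and $f_j=hA_j^{q+1}$. Put $V=\sum_j|\hat f_j(-j)|^2$. The $\alpha_j$ are centred and sub-Gaussian with variance parameter $C/K$. The exponential supermartingale and Cauchy–Schwarz therefore give

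$$
\mathbb Ee^{t\operatorname{Re}Z}\le\big(\mathbb Ee^{Ct^2V/K}\big)^{1/2},
$$

and likewise for $\operatorname{Im}Z$. So it suffices to prove $V=O_*(q^2)$.

We use a discrete version of Kato's local smoothing argument [19]. Let $\Pi_j$ be the projection on the frequencies $-K,\dots,-(j-1)$, with $\Pi_K=0$. By convexity of the squared norm,

$$
\|\Pi_{j+1}f_{j+1}\|^2\ge\|\Pi_jf_j\|^2+|\hat f_j(-j)|^2+\delta_j,\qquad\delta_j=2\operatorname{Re}\big\langle\overline{\Pi_{j+1}f_j}\;f_j(\omega_j^{q+1}-1)\big\rangle .
$$

Since $\|f_j\|=1$, summing gives $V\le1-\sum_j\delta_j$. Moreover $|\delta_j|\le Cq|\alpha_j|$ and $|\mathbb E[\delta_j\mid\mathcal F_j]|\le Cq^2/K$. Hence $V=O_*(q^2)$.

The terms $\bar\alpha_j\bar B_j$ are treated identically, with $f_j=hA_j^{q-1}$ and positive frequencies. ∎

For $\beta>4$, summing over the scales $K,2K,4K,\dots$ gives, conditionally on $\mathcal F_K$,

$$
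\langle hA_N\rangle=\Lambda_1(K)\Big(\langle hA_K\rangle+O_*\big(\|h\|/\sqrt K\big)\Big).\tag{2.4}
$$

### 2.4 Reduction to finitely many harmonics

Fix an even continuous $\chi\ge0$, vanishing outside $(-3/4,3/4)$, with $\sum_{q\in\mathbb Z}\chi(y+q)=1$. Put

$$
m(y)=\chi(y)\Big/\int_0^{2\pi}e^{\mathrm iyt}\frac{dt}{2\pi},
$$

extended by zero. Then $m$ is bounded and continuous, $m(0)=1$, and $|m|\ge1$ on $[-1/4,1/4]$.

Fix an integer $q_0\ge\sqrt{\beta/2}$, and define a real trigonometric polynomial $v$ by

$$
\hat v(k)=\sum_{0<|q|\le q_0}e^{-\mathrm iq\eta}\,m(q-k/N)\,\widehat{A_N^q}(k-qN).\tag{2.5}
$$

Note that $\|v\|_{(3)}\le C$ deterministically.

**Proposition 3.** *For every deterministic $h$,*

$$
\boxed{\;F(h;\eta):=\frac1N\sum_ih(x_i)-\langle h\rangle=\langle vh\rangle+O_*\big(\|h\|_{(3)}/\sqrt N\big).\;}
$$

*Proof.* Let $R(g;\eta)=\sum_i(w_i-1/N)g(x_i)$. Write $w_i=\gamma_i/\sum_j\gamma_j$ with independent Gamma$(\beta/2)$ variables, whose sum is independent of $w$. Given the positions, Jensen's and Bernstein's inequalities bound the $r$-th norm of $R$ by

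$$
\frac CN\Big(\sqrt r\,\big(\textstyle\sum_i|g(x_i)|^2\big)^{1/2}+r\sup|g|\Big).
$$

Now use $\sum_i|g(x_i)|^2\le\sum_{\mathcal C}n(\mathcal C)g_{\mathcal C}^2$, Lemma 1 and (2.1). This yields

$$
R(g;\eta)=O_*\big(\|g\|_{(1)}/\sqrt N\big).\tag{2.6}
$$

As $\eta$ increases, the level $x_i$ moves with velocity $w_i$. Therefore

$$
\frac d{dt}F\big(g(\cdot-t/N);\eta+t\big)=\frac1NR\big(g'(\cdot-t/N);\eta+t\big).
$$

Each $\eta+t$ is uniform, so (2.6) applies to the right side. Integrating, and using (2.6) once more, we obtain for $0\le t\le2\pi$

$$
F\big(G(\cdot+t/N);\eta\big)=\Big[\sum_iw_iG(x_i)\Big]_{\eta+t}-\langle G\rangle+O_*\big(\|G\|_{(2)}/\sqrt N\big).\tag{2.7}
$$

Define $\hat G_q(k)=m(q+k/N)\hat h(k)$. By the choice of $m$ and by Cauchy–Schwarz,

$$
h=\sum_q\int_0^{2\pi}e^{\mathrm iqt}G_q(\cdot+t/N)\frac{dt}{2\pi},\qquad\sum_q\|G_q\|_{(2)}\le C\sum_q(1+|q|)^2\|G_q\|\le C\|h\|_{(3)} .
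$$

Insert this in $F$ and apply (2.7). The substitution $t=\psi_N(\theta)-\eta$ turns the integral of $e^{\mathrm iqt}[\sum_iw_iG_q(x_i)]_{\eta+t}$ into $e^{-\mathrm iq\eta}\langle G_qB_N^q\rangle$. The term $q=0$ cancels against $\langle G_0\rangle$, so

$$
F(h;\eta)=\sum_{q\ne0}e^{-\mathrm iq\eta}\langle G_qB_N^q\rangle+O_*\big(\|h\|_{(3)}/\sqrt N\big).
$$

The terms with $|q|\le q_0$ add up to $\langle vh\rangle$. For $|q|>q_0$, (2.3) gives $|\Lambda_q(K)|\le CK/N$. Summing Lemma 2 over dyadic scales then gives $\langle G_qB_N^q\rangle=O_*(q^2\|G_q\|/\sqrt N)$. These terms are absorbed in the error. ∎

In particular, $t_k=N^{-1}\sum_ie^{-\mathrm ikx_i}$ satisfies

$$
t_k=\hat v(k)+O_*(N^{-1/2})\quad\text{for }0<|k|\le6N,\qquad\hat v(k)=0\quad\text{for }|k|\le N/4 .\tag{2.8}
$$

## 3 Phase I ($p\ll p_c$): Coulomb gas and two replicas

We first replace the sample by independent draws from a smooth random density. We then compare two independent copies of this density.

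### 3.1 Refreshing a charge

Label the levels in increasing order from a uniformly chosen one, with $x_{i+N}=x_i+2\pi$. Fix $\ell=10$ and let $I_i=(x_{i-\ell},x_{i+\ell})$.

Condition on the levels outside $I_i$, and on the relative positions of the levels inside each of $(x_{i-\ell},x_i)$ and $(x_i,x_{i+\ell})$. The only remaining variable is $y=x_i$. Its density on $I_i$ is

$$
\rho_i(y)\propto(y-x_{i-\ell})^{\ell-1}(x_{i+\ell}-y)^{\ell-1}\prod_{j<k}|e^{\mathrm ix_j(y)}-e^{\mathrm ix_k(y)}|^\beta,\tag{3.1}
$$

where each $x_j(y)$ is affine in $y$. *Refreshing $i$* means redrawing $y$ from $\rho_i$. This preserves the law of the gas, and the old and new configurations are exchangeable. Define

$$
1+u=\frac{2\pi}N\sum_{i=1}^N\rho_i,\qquad\text{so that }\langle u\rangle=0 .
$$

Set $a_{ij}=1$ if the cyclic distance between the labels is at most $2\ell$. Otherwise set

$$
a_{ij}=\min\Big(1,\ 4\beta\ell^2\int_{I_i}\!\int_{I_j}\frac{dx\,dy}{|e^{\mathrm ix}-e^{\mathrm iy}|^2}\Big).
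$$

The integrand is $\partial_x\partial_y\ln|e^{\mathrm ix}-e^{\mathrm iy}|$. For distant labels, refreshing $j$ therefore changes $\ln\rho_i$ by a function whose oscillation is at most the second entry of the minimum. In all cases it changes $\rho_i$ by at most $a_{ij}$ in total variation.

The next two lemmas are proved in the appendix.

**Lemma 4.** *For every cell, $V_{\mathcal C}:=\sum_{i:I_i\cap\mathcal C\ne\emptyset}\sum_ja_{ij}=O_*(1)$. In particular $\mathbb E\sum_{i,j}a_{ij}\le CN$.*

**Lemma 5.** $\mathbb E\|u\|_{(3)}^2\le C$.

### 3.2 Conditionally independent levels

Let $\tilde P_{N,p}$ be the law with density $\mathbb E\prod_{b\le p}(1+u(y_b))$ relative to $U_p$.

**Lemma 6.** *The total variation distance between $P_{N,p}$ and $\tilde P_{N,p}$ is at most $Cp^2/N$.*

*Proof.* Draw independent uniform labels $i_1,\dots,i_p$. Drawing each $y_b$ independently from $\rho_{i_b}$, computed in the original configuration, produces $\tilde P_{N,p}$.

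Alternatively, refresh $i_1,\dots,i_p$ in turn and record the final positions of these labels. Conditionally on the labels being distinct, this produces $P_{N,p}$.

If all labels are more than $2\ell$ apart, no refreshment moves another recorded level or another arc $I_{i_b}$. The $b$-th draws of the two procedures can then be coupled to differ with probability at most $\sum_{b'<b}a_{i_bi_{b'}}$. Close labels have $a_{ij}=1$, so in every case the coupling fails with probability at most

$$
\mathbb E\sum_{b'<b}a_{i_bi_{b'}}\le Cp^2/N .
$$

The labels fail to be distinct with probability at most $p^2/N$. ∎

**Lemma 7.** *For every deterministic $h$, $\ \langle(u-v)h\rangle=O_*(\|h\|_{(3)}/\sqrt N)$.*

*Proof.* Take $h$ real. Put $D_i=h(x_i)-\int\rho_ih$ and $S=\sum_iD_i=N(F(h;\eta)-\langle uh\rangle)$. By Proposition 3, it suffices to show $S=O_*(\sqrt N\|h\|_{(1)})$.

We follow Chatterjee's method of exchangeable pairs [20]. Let a superscript $(i)$ denote the value after refreshing $i$. Since $D_i$ has conditional mean zero, for even $r$,

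$$
\mathbb ES^r=\tfrac12\sum_i\mathbb E\big[(D_i-D_i^{(i)})(S^{r-1}-(S^{(i)})^{r-1})\big]\le r\sum_i\mathbb E\big[|D_i-D_i^{(i)}|\,|S-S^{(i)}|\,S^{r-2}\big].
$$

Let $H_i=\sup_{I_i}|h|$. Then $|D_i-D_i^{(i)}|\le2H_i$. For distant labels, $|D_j-D_j^{(i)}|\le2a_{ij}H_j$. For close labels the new arc $I_j^{(i)}$ lies in $I_i\cup I_j$, so $|D_j-D_j^{(i)}|\le4(H_i+H_j)$. By the symmetry of $a_{ij}$,

$$
\sum_i|D_i-D_i^{(i)}|\,|S-S^{(i)}|\le C\sum_{i,j}a_{ij}H_i^2\le C\sum_{\mathcal C}h_{\mathcal C}^2V_{\mathcal C}.
$$

Hölder's inequality, Lemma 4 and (2.1) now give $\|S\|_r^2\le Cr^2N\|h\|_{(1)}^2$. ∎

### 3.3 Overlap of two replicas

Primes now denote an independent copy. By (2.5), $\langle vv'\rangle$ is a sum of boundedly many terms

$$
e^{-\mathrm iq\eta-\mathrm iq'\eta'}\,\mathcal B(M^q_N,M'^{q'}_N),
$$

where each $\mathcal B$ is a deterministic bilinear form of norm at most $C$ on $L^2\times L^2$.

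Telescope over consecutive scales $K$ and $K'=\min(2K,N)$, starting from $K=1$. Dropping the superscripts $q,q'$, each step is

$$
\mathcal B(M_{K'}-M_K,\,M'_K)+\mathcal B(M_{K'},\,M'_{K'}-M'_K).\tag{3.2}
$$

These are martingale differences when the two replicas are revealed alternately. We have $\|M_K\|\le\Lambda_1(K)$. So by Lemma 2 and (2.3), each has conditional norm at most $C(K/N)^{4/\beta}K^{-1/2}$. The initial term is at most $CN^{-4/\beta}$. Therefore

$$
\boxed{\;\|\langle vv'\rangle\|_*^2\le C\sum_{K\le N\text{ dyadic}}\frac1K\Big(\frac KN\Big)^{8/\beta}\le\frac C{p_c^2}.\;}\tag{3.3}
$$

The three forms of $p_c$ come from this sum. It is dominated by $K\asymp N$ for $\beta<8$ and by $K\asymp1$ for $\beta>8$. At $\beta=8$ all scales contribute equally. Scale martingales are used in a similar way for the sine-Gordon model in [21].

We finish with the truncated second moment method [22]. For $L\ge1$, let $\mathcal G=\{\|u\|_{(3)}\le L\}$. Lemma 5 gives $\mathbb P(\mathcal G^c)\le C/L^2$. Put

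$$
\mathcal L(y)=\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_{b\le p}(1+u(y_b))\Big],\qquad Z=\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\langle uu'\rangle .
$$

Write $\langle uu'\rangle=\langle(u-v)u'\rangle+\langle v(u'-v')\rangle+\langle vv'\rangle$, and apply Lemma 7 conditionally on the other replica. This gives

$$
Z=\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\langle vv'\rangle+O_*(L/\sqrt N)=O_*(L/p_c).\tag{3.4}
$$

If $Lp/p_c\le c$, then

$$
\int\mathcal L^2\,dU_p=\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}(1+\langle uu'\rangle)^p\big]\le\mathbb Ee^{pZ}\le1+CLp/p_c .\tag{3.5}
$$

Since $\int\mathcal L\,dU_p=\mathbb P(\mathcal G)$, we obtain $\int(\mathcal L-1)^2dU_p\le CLp/p_c+C/L^2$. Choose $L=(p_c/p)^{1/3}$. With Lemma 6, this proves the Phase I bound when $p/p_c$ is small. Otherwise the bound is trivial. ∎

## 4 Phase II ($p\gg p_c$): level repulsion *versus* Bragg peak

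### 4.1 Close pairs ($\beta<8$)

Put $\delta=T/p^2$, where $T\to\infty$ so slowly that $T(TN/p^2)^\varepsilon\to0$, with $\varepsilon$ as in Lemma 1.

Under $U_p$, all spacings exceed $\delta$ with probability $(1-p\delta/2\pi)_+^{p-1}$, which tends to 0.

Now cover $\mathbb T$ by $O(1/\delta)$ arcs of length $2\delta$ so that every pair at distance at most $\delta$ lies in one of them. By Lemma 1, the expected number of such pairs under $P_{N,p}$ is at most

$$
C(p/N)^2\,\delta^{-1}(N\delta)^{2+\varepsilon}=CT(TN/p^2)^\varepsilon\to0 .
$$

Hence $d(N,p)\to1$.

### 4.2 Height of the Bragg peak

**Lemma 8.** *For $\beta>4$ and $1\le K\le N/4$,*

$$
\mathbb P\Big(\sum_{|n|\le K}|t_{N+n}|^2<c\,(K/N)^{4/\beta}\Big)\le\frac CK+C(K/N)^{1-4/\beta}.
$$

*Proof.* Let $\bar h$ be the projection of $A_K$ on the frequencies $|n|\le K$. By (2.2), $\|h\|\le1$ and $\langle hA_K\rangle\ge1/2$. By (2.4), outside an event of probability $C/K$,

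$$
\Big(\sum_{|n|\le K}|\hat A_N(n)|^2\Big)^{1/2}\ge|\langle hA_N\rangle|\ge\Lambda_1(K)/4 .
$$

For $|n|\le N/4$ only $q=1$ contributes to $\hat v(N+n)$, so $|\hat v(N+n)|\ge|\hat A_N(n)|$. The errors in (2.8) have total mean square at most $CK/N$. Markov's inequality and (2.3) conclude the proof. ∎

### 4.3 Detecting the peak ($\beta\ge8$)

By monotonicity in $p$ we may assume $p=o(\sqrt N)$. We may then sample with replacement, at a cost $p^2/N$ in total variation.

For weights $g_n\ge0$ supported in $|n|\le N/8$, put

$$
\Phi(\theta)=\sum_ng_n\cos(N+n)\theta,\qquad\Omega^2=\sum_ng_n^2,\qquad\mathcal T=\frac1{p(p-1)}\sum_{b\ne b'}\Phi(y_b-y_{b'}).
$$

Under $U_p$, $\mathcal T$ has mean zero and variance at most $C\Omega^2/p^2$.

Given the spectrum, $\mathcal T$ has mean $S=\sum_ng_n|t_{N+n}|^2$. The kernel $\Phi(x-y)$ defines a positive operator on $L^2$ of the empirical measure. Let $H$ be its Hilbert–Schmidt norm. Positivity gives $\|\Phi1\|^2\le HS$, so the variance formula for U-statistics yields

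$$
\operatorname{Var}(\mathcal T\mid x)\le4HS/p+4H^2/p^2 .
$$

Since $|\Phi(\theta)|\le|\sum_ng_ne^{\mathrm in\theta}|$, we also have

$$
H^2\le\sum_{n,n'}g_ng_{n'}|t_{n-n'}|^2\le\Omega^2\sum_{|k|\le N/4}|t_k|^2 .
$$

Thus $\mathbb EH^2\le C\Omega^2$ by (2.8). It follows that $\mathcal T$ separates the two laws as soon as $pS/\Omega\to\infty$ in probability.

For $\beta>8$, take $g_n=\mathbf 1_{|n|\le K}$ with $K\to\infty$ slowly. By Lemma 8, $pS/\Omega\ge c(p/p_c)K^{-1/2}$ with probability tending to one, and this diverges.

For $\beta=8$, take $g_n=\sum_KK^{-1/2}\mathbf 1_{|n|\le K}$, summed over dyadic $K\in[N^{1/3},N^{2/3}]$. Then $\Omega^2\le C\ln N$. With probability tending to one, the lower bound of Lemma 8 holds for all these $K$ at once, so $S\ge cN^{-1/2}\ln N$. Hence $pS/\Omega\ge cp/p_c\to\infty$.

This completes the proof of Theorem 1. ∎

## 5 Phase III ($\beta>4$, $p\ge N^{4/\beta}\ln^4N$): counting the missing levels

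We first show that the peak is narrow. Let $\gamma=\min(1/4-1/\beta,\,6/\beta)$. We claim that

$$
t_k=O_*\big(N^{-2/\beta}(1+|k-N|)^{-\gamma}\big)\qquad\text{for }1\le k\le6N.\tag{5.1}
$$

For $2\le q\le q_0$, Lemma 2 and (2.3) give

$$
\widehat{A_N^q}(n)=O_*(N^{-8/\beta}+N^{-1/2}\ln N)=O_*(N^{-2/\beta-\gamma}).
$$

For $q=1$ and $0<|n|\le N$, apply (2.4) and (2.2) with $K=\lfloor\sqrt{|n|}\rfloor$. This gives

$$
\hat A_N(n)=O_*\big((K/N)^{2/\beta}K^{-1/2}\big)=O_*(N^{-2/\beta}|n|^{-\gamma}).
$$

For $n=0$ take $K=1$. Negative $q$ do not contribute, so (5.1) follows from (2.5) and (2.8).

Summing the exponential tails in (5.1) shows that

$$
\mathcal M=\max_{1\le k\le6N}N^{2/\beta}(1+|k-N|)^{\gamma/2}|t_k|
$$

is bounded in probability. By Hoeffding's inequality for sampling without replacement [23], with probability tending to one,

$$
\max_{1\le k\le6N}|\tau_k-t_k|\le C\sqrt{\ln N/p}\le CN^{-2/\beta}(\ln N)^{-3/2}.
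$$

These two bounds imply $k_0>N/2$ with probability tending to one.

Now fix $K$. By Lemma 8, with probability at least $1-C/K-o(1)$, some $k$ with $|k-N|\le K$ satisfies $|\tau_k|\ge cK^{-1/2}N^{-2/\beta}$. On this event $k_0\le N+K$ for large $N$. The range $[1,3k_0]$ then contains this $k$ and is contained in $[1,6N]$. Hence $|t_{\hat N}|\ge\frac c2K^{-1/2}N^{-2/\beta}$, that is,

$$
(1+|\hat N-N|)^{\gamma/2}\le C\sqrt K\,\mathcal M .
$$

Since $K$ is arbitrary, Theorem 2 follows. ∎

## 6 Crossover across $p_c$ for $\beta>8$

We use the same variables $\alpha_j,\eta$ for all $N$. Constants may now depend on $s$.

Put $\Gamma_K=\lim_NN^{2/\beta}\Lambda_1(K)=\Gamma(K+2/\beta)/\Gamma(K)$. By (2.4), $\Gamma_K\hat A_K(n)$ is a martingale bounded in $L^2$. Define

$$
\Xi_n=\lim_{K\to\infty}\Gamma_K\hat A_K(n).\tag{6.1}
$$

This is a Prüfer phase analogue of imaginary multiplicative chaos [24].

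**Limit of the Fourier modes.** By (2.8), $N^{2/\beta}t_{N+n}\to e^{-\mathrm i\eta}\Xi_n$ in probability. Consider $\zeta=(\sqrt p\,\tau_{N+n})_{|n|\le J}$. Under $U_p$ it converges in law to $(\xi_n)_{|n|\le J}$.

Under $P_{N,p}$ we may again sample with replacement. By (5.1), $t_k\to0$ for the finitely many nonzero frequencies entering the covariances. The central limit theorem, applied given the spectrum, shows that $\zeta$ converges in law to $(\xi_n+\sqrt se^{-\mathrm i\eta}\Xi_n)_{|n|\le J}$.

Let $f_J$ be the density of the second limit relative to the first. A Gaussian integration gives

$$
\mathbb Ef_J(\xi)^2=\mathbb Ee^{Q^J},\qquad Q^J=2s\operatorname{Re}\Big(e^{-\mathrm i(\eta-\eta')}\sum_{|n|\le J}\Xi_n\overline{\Xi'_n}\Big).
$$

**Matching the second moments.** Start the telescoping (3.2) at a scale $K$. It shows that $p\langle vv'\rangle$ is within $O_*(K^{4/\beta-1/2})$ of the same expression with $M_N$ replaced by $M_K$. For fixed $K$ the latter is bounded uniformly in $N$. By (2.3), only $(q,q')=\pm(1,-1)$ survive as $N\to\infty$, and it converges to

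$$
Q_K=2s\,\Gamma_K^2\operatorname{Re}\big(e^{-\mathrm i(\eta-\eta')}\langle A_K\overline{A'_K}\rangle\big).
$$

Apply the same telescoping to the form restricted to $|n|\le J$, and let $N\to\infty$. It shows that $Q^J$ is within $O_*(K^{4/\beta-1/2})$ of a variable that is bounded uniformly in $J$ and tends to $Q_K$ as $J\to\infty$.

Since $4/\beta<1/2$, these errors have arbitrarily small norm. All exponential moments are therefore uniformly bounded. Consequently $\mathbb Ee^{p\langle vv'\rangle}$ and $\mathbb Ee^{Q^J}$ converge to the same finite limit $\Theta=\lim_K\mathbb Ee^{Q_K}$.

Choose $L\to\infty$ with $Lp/\sqrt N\to0$. Then (3.4) and the first inequality in (3.5) give $\limsup\int\mathcal L^2dU_p\le\Theta$.

**Conclusion of the proof.** The measure $\mathcal L\,dU_p$ is within $o(1)$ of $P_{N,p}$ by Lemma 6. So for bounded continuous $\varphi$,

$$
\limsup_N\int(\mathcal L-\varphi(\zeta))^2dU_p\le\Theta-\mathbb Ef_J(\xi)^2+\mathbb E\big(f_J(\xi)-\varphi(\xi)\big)^2 .
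$$

The right side is arbitrarily small for large $J$ and suitable $\varphi$. Hence

$$
d(N,p)\to\lim_{J\to\infty}\tfrac12\,\mathbb E|f_J(\xi)-1|,
$$

which is the distance stated in Theorem 3. It is less than one because $\Theta<\infty$. It is positive because $\mathbb E|\Xi_0|^2\ge\Gamma_1^2>0$. ∎

## 7 Conclusion

### 7.1 Two ways of losing independence

Truncated linear statistics of a fixed smooth function look like sums of independent variables as long as $p\ll N$. The joint law loses its independence much earlier. For $\beta<8$, which includes Dyson's three classes, this happens at $p\asymp\sqrt N$ and is seen in the closest pair of observed levels. For $\beta>8$ it happens at $p\asymp N^{4/\beta}$, when observed levels are still many mean spacings apart. It is then seen in finitely many Fourier modes near frequency $N$.

### 7.2 Other open questions

We have not computed the crossover function for $\beta\le8$. Nor have we proved that the exponent in Theorem 2 is optimal for $4<\beta<8$, or that a bounded error is unattainable for $\beta\le4$ and fixed $p/N<1$. Both would require comparing two laws that are each far from a product measure. Our proofs use the circular matrix model, and the extension to the Laguerre ensemble of [1] remains open.

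## Appendix A. Local estimates

### A.1 Proof of Lemma 1

The first part adapts an argument of Valkó and Virág [25]. Let $\delta=|J|$, and let $\Delta_j$ be the increase of $\psi_j$ along $J$, so that $\Delta_1=\delta$.

The passage from $\Delta_j$ to $\Delta_{j+1}$ consists of a Möbius step followed by the addition of $\delta$. The Möbius step preserves the conditional mean, and it keeps $\Delta_j$ in its interval $[2\pi m,2\pi(m+1))$. Hence $e_m=\mathbb E(\Delta_N-2\pi m)_+$ satisfies $e_0=N\delta$ and

$$
e_m\le N\delta\,\mathbb P(\Delta_N\ge2\pi m)\le\frac{N\delta}{2\pi}\,e_{m-1}.
$$

Since $\eta$ is uniform, $\mathbb P(n(J)\ge m)\le e_{m-1}/2\pi$. This proves the first claim.

The law of $\psi_N'(\theta)$ does not depend on $\theta$. Averaging over $\eta$ gives

$$
\mathbb E\psi_N'(\theta)^{1+\varepsilon}=\mathbb E\sum_iw_i^{-\varepsilon}\le CN^{1+\varepsilon},
$$

because $\varepsilon<\beta/2$. By Jensen's and Markov's inequalities, $\mathbb P(\Delta_N\ge2\pi)\le C(N\delta)^{1+\varepsilon}$. Therefore $\mathbb P(n(J)\ge2)\le e_1/2\pi\le C(N\delta)^{2+\varepsilon}$. Adding the contributions of $m\ge3$ proves the last claim. ∎

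### A.2 Proof of Lemma 4

Each point lies in at most $2\ell$ arcs $I_j$. Fix $i$ and consider the labels with $|I_j|\ge|I_i|$. Boundedly many of them have $I_j$ within distance $|I_i|$ of $I_i$. The others contribute at most $C|I_i|\int_{|I_i|}^\infty r^{-2}dr=C$ to $\sum_ja_{ij}$. Charging each pair to its shorter arc, we obtain for every set $S$ of labels

$$
\sum_{i,j\in S}a_{ij}\le C|S| .
$$

The labels whose arcs meet $\mathcal C$ are consecutive, and there are at most $n(\mathcal C)+2\ell+1$ of them. Let $J$ be the union of these arcs, and let $g$ be the smaller of the two spacings just outside $J$. Let $S$ be this set of labels, enlarged by $2\ell$ on each side. Every arc with label outside $S$ is at distance at least $g$ from $J$. Hence

$$
V_{\mathcal C}\le C\big(1+n(\mathcal C)+\ln(1+|J|/g)\big).
$$

It remains to prove $\mathbb P(|J|/g>T^3)\le C/T$ for large $T$.

If $|J|>T/N$, one of the two arcs of length $T/3N$ adjacent to $\mathcal C$ contains at most $2\ell$ levels. This has probability at most $C/T$, by Chebyshev's inequality and the bound $\operatorname{Var}n(I)\le C\ln(2+N|I|)$ of Najnudel and Virág [26], valid for every arc $I$.

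If $|J|\le T/N$ and $g<1/(NT^2)$, then one of $O(T^3)$ fixed arcs of length $2/(NT^2)$ contains two levels. By Lemma 1 this has probability at most $CT^3T^{-4}$. ∎

### A.3 Proof of Lemma 5

Write $\rho_i=e^{-W}$; here primes denote derivatives. By (3.1), $W$ is a sum of convex functions $f$, each satisfying $|f'''|\le C(f'')^{3/2}$. Hence $|W'''|\le C(W'')^{3/2}$.

With $\vartheta=|W'|+\sqrt{W''}$, we get $|\rho_i^{(j)}|\le C\vartheta^j\rho_i$ for $j\le3$. Also $\sup\rho_i\le\int\vartheta\rho_i$. Therefore

$$
\mathbb E\int|\rho_i^{(j)}|^2\le C\,\mathbb E\int\vartheta^{2j+1}\rho_i=C\,\mathbb E\,\vartheta(x_i)^{2j+1}.\tag{A.1}
$$

The density $\rho_i$ vanishes to order at least 9 at both ends of $I_i$. Integration by parts gives $\int W'^8\rho_i=7\int W'^6W''\rho_i$. By Hölder's inequality, $\|\vartheta(x_i)\|_8^2\le C\|W''(x_i)\|_4$.

Let $\phi$ be the tent function equal to 1 at $x_i$ and to 0 outside $I_i$. Then

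$$
W''(x_i)=\frac{\ell-1}{(x_i-x_{i-\ell})^2}+\frac{\ell-1}{(x_{i+\ell}-x_i)^2}+\beta\sum_{j<k}\frac{(\phi(x_j)-\phi(x_k))^2}{|e^{\mathrm ix_j}-e^{\mathrm ix_k}|^2}.
$$

For two levels in $I_i$, use the Lipschitz constant of $\phi$. For $x_j\in I_i$ and $x_k\notin I_i$, use $\phi(x_j)/\operatorname{dist}(x_j,x_k)\le1/\operatorname{dist}(x_i,x_k)$. This gives

$$
W''(x_i)\le C\sum_{\ell\le|m|\le N}(x_{i+m}-x_i)^{-2}.
$$

Covering the circle by arcs of length $2\delta$ and applying Lemma 1 shows that $\mathbb P(x_{i+\ell}-x_i<\delta)\le C(N\delta)^\ell$. Since $\ell=10$, we get $\|(x_{i+\ell}-x_i)^{-2}\|_4\le CN^2$.

Split $x_{i+m}-x_i$ into $\lfloor|m|/\ell\rfloor$ such increments and a remainder, and use the convexity of $t^{-2}$. This yields $\|(x_{i+m}-x_i)^{-2}\|_4\le CN^2/m^2$, and so $\|W''(x_i)\|_4\le CN^2$.

The right side of (A.1) is thus at most $CN^{2j+1}$. The arcs $I_i$ have bounded overlap, so $\mathbb E\|u^{(j)}\|^2\le CN^{2j}$ for $0\le j\le3$. ∎
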